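\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\XLP}{X_{\mathrm{LP}}}

\title{A short proof that exact separation yields facets\\
of the unsplittable flow arc-set polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the linear program by which Chen, Chen, Yang, and Dai
separate a point from the unsplittable flow arc-set polyhedron. Their main
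theorem states that its basic optimal solutions define facets. We prove this, for
arbitrary demands and capacities, by looking along a single coordinate axis. The
program is bounded because a step along the axis takes the given point into the
polyhedron. A basic solution defines a facet because a smaller face would lie in
a hyperplane parallel to the axis, whose equation could be added to the solution
without disturbing any active constraint. Furthermore, the same viewpoint gives
their four closed-form separation results without solving any linear program.
\end{abstract}

\section{Introduction}

In unsplittable capacitated network design, every commodity follows one path, and
the capacity of an arc is bought in whole modules. Let $Q$ be the set of
commodities, with demands $a_q>0$, and let $T=\{1,\ldots,|T|\}\neq\varnothing$ be
the set of facilities, with module sizes $0<b_1\le\cdots\le b_{|T|}$. On an arc
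with existing capacity $c$, the feasible decisions form the set
\[
X=\bigl\{(x,y)\in\{0,1\}^{|Q|}\times\Z_+^{|T|}:\ a^\top x\le b^\top y+c\bigr\}.
\]
Its convex hull $P=\conv(X)$ is the \emph{unsplittable flow arc-set polyhedron}.

Several families of valid inequalities for $P$ are known in special cases; see
Brockm\"uller et al.\ \cite{BGW}, Atamt\"urk and Rajan \cite{AR}, and van Hoesel
et al.\ \cite{HKLS}. For arbitrary facilities, Chen et al.\ \cite{CCYD} used a
linear program to find a most violated valid inequality in which $y_1$ has
coefficient one. They showed that the program is feasible and bounded
\cite[Lemma~1]{CCYD} and that its basic optimal solutions define facets of $P$
\cite[Theorem~1]{CCYD}. For boundedness, they refute an improving ray by a vertex
of $P$ built from the signs of that ray. For the facet property, they select
independent active constraints and turn them, by row operations, into affinely
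independent points of $P$.

A second route to the theorem is polarity \cite[Chap.~I.4]{NW}. The cone of valid
inequalities of a full-dimensional polyhedron is generated by the facet-defining
inequalities and $0\le1$; see Conforti and Wolsey \cite[Proposition~1]{CW}.
Lamothe et al.\ \cite[Sect.~4.2]{LHRCG} explain how this yields facets under a
single linear normalization, and Brandenberg and Stursberg \cite{BS} give related
results for Benders cuts. The deduction is brief, but the work is done by the
description of the cone, which combines Farkas' lemma with the theorem that the
facets describe the polyhedron.

In this study, we argue directly from the definition of a basic solution.
Boundedness becomes the evaluation of an inequality at one point. The facet
property follows from the fact that a set of codimension at least two lies in a
hyperplane parallel to the $y_1$-axis. We construct no vertices or affinely
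independent points, perform no matrix operations, and use neither Farkas' lemma
nor the description of $P$ by its facets. We also replace the appendix of
\cite{CCYD}, which solves four special cases of the linear program, by explicit
convex combinations.

It should be noted that the ingredients are classical. Testing a face with an
affine function that vanishes on it underlies both the indirect method for facets
\cite[Chap.~I.4]{NW} and tilting \cite{CCE}. Reading a normalization as a
direction in which to move the given point is also known \cite{BS,CW,LHRCG}. Our
contribution is the short proof obtained by using the same direction for both
purposes. We claim no new general result on polarity.

The paper is arranged as follows. Sect.~\ref{sec:main} contains the entire proof
of the main theorem. Sect.~\ref{sec:closed}, which that proof does not use, treats
the closed forms. Sect.~\ref{sec:end} concludes.

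Throughout, $h=|Q|+|T|$ and $z=(x,y)\in\R^h$. The unit vectors of $\R^{|Q|}$ and
$\R^{|T|}$ are $\e^q$ and $\f^t$, the all-ones vector of $\R^{|Q|}$ is $\e$, and
$\dd^t=(\zero,\f^t)$. We write $\XLP$ for the linear relaxation of $X$ and put
$\dim\varnothing=-1$. As in \cite{CCYD}, we assume $a^\top\e>c$. We use one fact
from linear programming (see, e.g., \cite[Chap.~8]{Sch}):
\begin{itemize}
\item[(V)] An affine function that is bounded below on a nonempty polyhedron
containing no line attains its minimum at a vertex.
\end{itemize}

\section{Separation problem for the arc-set polyhedron}\label{sec:main}

In this section, we first record two properties of $P$. We then state the
separation problem and prove the main theorem.

\subsection{Two properties of the polyhedron}

Let $M=\lceil(a^\top\e-c)/b_1\rceil$, so that $M$ modules of any one facility
carry all commodities.

\begin{proposition}\label{prop:P}
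The polyhedron $P$ satisfies
\begin{itemize}
\item[\rm(i)] $P+\lambda\dd^t\subseteq P$ for all $t\in T$ and $\lambda\ge0$;
\item[\rm(ii)] $z+M\dd^1\in P$ for all $z\in[0,1]^{|Q|}\times\R_+^{|T|}$. In
particular, $\dim P=h$.
\end{itemize}
\end{proposition}

\begin{proof}
For integral $\lambda$ and $z$, both inclusions hold with $X$ in place of $P$.
Take convex hulls.
\end{proof}

(The set $P$ is indeed a polyhedron for arbitrary real data, since $X$ is the sum
of $\{\zero\}\times\Z_+^{|T|}$ and the finite set of its points with all
$y_t\le M$.)

\subsection{Separation problem}

We identify an inequality $\alpha^\top x\le\beta^\top y+\gamma$, and its
coefficient vector $(\alpha,\beta,\gamma)$, with the affine function
\[
g(x,y)=\gamma+\beta^\top y-\alpha^\top x .
\]
Let $z^1,\ldots,z^u$ be the vertices of $P$. Given a point
$\bar z=(\bar x,\bar y)\in\XLP$, the separation problem of \cite{CCYD} is the
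linear program
\begin{equation}\label{LP}
\max_{\alpha,\beta,\gamma}\bigl\{-g(\bar z):\
g(z^k)\ge0\ \ (k=1,\ldots,u),\quad \beta_1=1,\quad \beta_t\ge0\ \ (t\ne1)\bigr\}.
\end{equation}
A feasible solution is \emph{basic}, that is, a vertex of the feasible region, if
it is the only solution of its active constraints read as equations.

Every feasible $g$ is nonnegative on $P$. Indeed, $\beta\ge\zero$ makes $g$ bounded
below on $P\subseteq[0,1]^{|Q|}\times\R_+^{|T|}$, so by (V) its minimum is some
$g(z^k)$. As $\beta_1=1$, it follows that
\begin{equation}\label{step}
-g(\bar z)\le\lambda\qquad\text{whenever}\qquad \bar z+\lambda\dd^1\in P .
\end{equation}

\begin{lemma}\label{lem:exists}
For every $\bar z\in\XLP$, problem \eqref{LP} is feasible and bounded, and it has
a basic optimal solution.
\end{lemma}

\begin{proof}
The function $g=y_1$ is feasible, and \eqref{step} applies with $\lambda=M$. If
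$g+\mu p$ is feasible for all $\mu\in\R$, then the affine function $p$ vanishes on
the full-dimensional set $P$, so $p=0$. Hence the feasible region contains no
line, and (V) applies.
\end{proof}

\begin{theorem}\label{thm:main}
Every basic feasible solution $(\alpha,\beta,\gamma)$ of problem \eqref{LP} gives
a facet-defining inequality $\alpha^\top x\le\beta^\top y+\gamma$ of $P$. In
particular, for every $\bar z\in\XLP$, every basic optimal solution does.
\end{theorem}

\begin{proof}
Let $g$ be a basic feasible solution. Since $g$ is not constant, the face
$F=\{z\in P:g(z)=0\}$ has dimension at most $h-1$. Suppose that $\dim F\le h-2$.
Deleting the coordinate $y_1$ then maps $F$ into a proper affine subspace of
$\R^{h-1}$. Hence some nonzero affine function $p$, not involving $y_1$, vanishes
on $F$; if $F=\varnothing$, we take $p=1$. Every constraint active at $g$ also
holds with equality at $g+p$:
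\begin{itemize}
\item The coefficient of $y_1$ is still $1$.
\item If $g(z^k)=0$, then $z^k\in F$, and so $p(z^k)=0$.
\item If $\beta_t=0$, then $F+\dd^t\subseteq F$ by Proposition~\ref{prop:P}(i).
The coefficient of $y_t$ in $p$ is therefore $p(z+\dd^t)-p(z)=0$, where $z$ is any
point of $F$. It is also $0$ when $p=1$.
\end{itemize}
As $g+p\ne g$, this contradicts the assumption that $g$ is basic. Thus
$\dim F=h-1=\dim P-1$.
\end{proof}

\begin{example}
Let $X=\{(x,y)\in\{0,1\}^2\times\Z_+:x_1+x_2\le3y\}$ and
$\bar z=(\frac12,\frac12,\frac13)$. The solution $g=y-\frac12(x_1+x_2)$ is optimal,
by \eqref{step} with $\lambda=\frac16$. Its face is only the segment from
$(0,0,0)$ to $(1,1,1)$, and the proof produces $p=x_1-x_2$. The optimal solutions
$g\pm p/2$ are the facet-defining inequalities $x_2\le y$ and $x_1\le y$.
\end{example}

\begin{remark}
The optimal value of \eqref{LP} is the least $\lambda$ with
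$\bar z+\lambda\dd^1\in P$, so it is positive exactly when $\bar z\notin P$. To see
this, take any finite system of inequalities describing $P$. By the minimality of
$\lambda$, one of them is tight at $\bar z+\lambda\dd^1$ and has $\beta_1>0$.
Scaled to $\beta_1=1$, it is feasible by Proposition~\ref{prop:P}(i), and it
attains the bound \eqref{step}. Thus the normalization is justified without the
coefficient estimates of \cite[Proposition~4]{CCYD}.
\end{remark}

\section{Closed forms of the separation problem}\label{sec:closed}

In this section, we recover Propositions 5--8 of \cite{CCYD}, first for one
facility and then for several. The proofs are in the appendix. Let $n=|Q|\ge1$ and
$r=\max\{\lceil-c/b_1\rceil,0\}$. Following \cite{CCYD}, we assume that
$b_1r+c<a_q\le b_1$ for all $q\in Q$, and that one of the following holds:
\begin{itemize}
\item[(A)] $a^\top\e\le b_1(r+1)+c$;
\item[(B)] $a^\top\e-a_q\le b_1(r+1)+c<a^\top\e$ for all $q\in Q$.
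\end{itemize}
Since $b_1r+c\ge0$, condition (B) forces $n\ge2$. Define a list of affine functions
of $w\in\R^n$ by
\[
L=\begin{cases}
\{w_1,\ldots,w_n\},&\text{under (A)};\\
\{w_1+w_2\},&\text{under (B) with } n=2;\\
\{w_1,\ldots,w_n,\ \e^\top w/(n-1),\ \e^\top w-n+2\},&\text{under (B) with } n\ge3.
\end{cases}
\]

\subsection{Single facility}

\begin{proposition}\label{prop:single}
Let $T=\{1\}$ and $\bar z\in\XLP$. For each $\ell\in L$, the inequality
$\ell(x)\le y_1-r$ defines a facet of $P$. It solves problem \eqref{LP} if $\ell$
maximizes $\ell(\bar x)$ over $L$.
\end{proposition}

To find the maximizer at a point $w\le\e$ in the third case, put
$\sigma=\e^\top w/(n-1)$ and note that $\e^\top w-n+2=\sigma+(n-2)(\sigma-1)$. The
maximum is $\max_qw_q$ if $\sigma\le\max_qw_q$, it is $\sigma$ if
$\max_qw_q<\sigma\le1$, and it is $\e^\top w-n+2$ if $\sigma>1$. This gives
Propositions 5 and 6 of \cite{CCYD}.

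\subsection{Multifacility}

\begin{proposition}\label{prop:multi}
Let $|T|\ge2$, and suppose that $a^\top\e\le b_t+c$ for all $t\ne1$. For each
$\ell\in L\cup\{0,w_1,\ldots,w_n\}$, the inequality
\begin{equation}\label{multi}
\ell(x)\le y_1+\bigl(r+\ell(\e)\bigr)\sum_{t\ne1}y_t-r
\end{equation}
defines a facet of $P$. Let $\bar z\in\XLP$ satisfy
$\bar s:=\sum_{t\ne1}\bar y_t<1$, and put $\bar w=(\bar x-\bar s\e)/(1-\bar s)$.
Then \eqref{multi} solves problem \eqref{LP} for the following choice of $\ell$.
\begin{itemize}
\item[\rm(a)] If no coordinate of $\bar w$ is positive, take $\ell=0$.
\item[\rm(b)] If some but not all are positive, take $\ell=w_q$ with $\bar w_q$
largest.
\item[\rm(c)] If all are positive, take $\ell\in L$ with $\ell(\bar w)$ largest.
\end{itemize}
\end{proposition}

With $\sigma=\e^\top\bar w/(n-1)$, we have $\bar x_q=\bar s+(1-\bar s)\bar w_q$ and
$(\e^\top\bar x-\bar s)/(n-1)=\bar s+(1-\bar s)\sigma$. Hence these are the cases
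of Propositions 7 and 8 of \cite{CCYD}.

\section{Conclusion and future work}\label{sec:end}

We have proved the facet theorem of Chen et al.\ by moving points, and projecting
faces, along the $y_1$-axis. Their closed forms correspond to cases in which the
lowest point of $P$ on each line parallel to this axis is explicit. It would be
useful to find further such cases, since each allows the separation algorithm of
\cite{CCYD} to skip row generation.

\section*{Appendix}

The \emph{shadow} of a point or a set is its image in $\R^{h-1}$ when the
coordinate $y_1$ is deleted. Let $g$ be feasible for \eqref{LP}, with face $F$. If
the shadow of $F$ contains that of $\bar z$, then $g$ attains the bound
\eqref{step}, so it is optimal. If the shadow of $F$ contains a nonempty open set,
then $\dim F=h-1$, so $g$ defines a facet. Hence a single construction of tight
points proves both assertions of each proposition.

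\subsection*{Proof of Proposition \ref{prop:single}}

\begin{proof}
The least number of modules of facility $1$ that carry a binary vector $x$ is $r$
if $x=\zero$, is $r+2$ if $x=\e$ and (B) holds, and is $r+1$ otherwise. In these
three cases, every $\ell\in L$ is at most $0$, $2$, and $1$ at $x$, respectively.
So the inequalities are valid. Put $\psi=\max_{\ell\in L}\ell$. We claim that
\begin{equation}\label{low}
\bigl(w,(r+\psi(w))\f^1\bigr)\in P\qquad\text{for all } w\in[0,1]^n .
\end{equation}

If $\psi(w)=0$, then $w=\zero$ and the claim is clear. If $0<\psi(w)\le1$, then
$v=w/\psi(w)$ lies in $[0,1]^n$, and under (B) it also satisfies
$\e^\top v\le n-1$. The last inequality cuts the vertex $\e$ off the cube through
its neighbors and creates no new vertex. Hence $v$ is a convex combination of
binary vectors carried by $r+1$ modules, and $(v,(r+1)\f^1)\in P$. Combining this
point with $(\zero,r\f^1)$, with weights $\psi(w)$ and $1-\psi(w)$, gives
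\eqref{low}.

If $\psi(w)>1$, then (B) holds and $\e^\top w>n-1$. The convex combination
\[
\sum_{q\in Q}(1-w_q)\bigl(\e-\e^q,(r+1)\f^1\bigr)
+(\e^\top w-n+1)\bigl(\e,(r+2)\f^1\bigr)
\]
is a point of $P$ with $x=w$ and $y_1=r+\e^\top w-n+2\le r+\psi(w)$. Now
\eqref{low} follows from Proposition~\ref{prop:P}(i).

By \eqref{low}, the shadow of the face defined by $\ell$ contains every
$w\in[0,1]^n$ with $\ell(w)=\psi(w)$. This proves optimality. Moreover,
$\ell=\psi$ on a nonempty open set $U_\ell\subseteq(0,1)^n$. This is trivial if
$|L|=1$. Otherwise, the members $w_q$, $\e^\top w/(n-1)$, and $\e^\top w-n+2$ of
$L$, when present, are the unique maximizers at $\e^q$, $\e/2$, and $\e$,
respectively, and hence also nearby. So each inequality defines a facet.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:multi}}

\begin{proof}
Write $s=\sum_{t\ne1}y_t$. At points of $X$ with $s=0$, inequality \eqref{multi}
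follows from the single facility case, since $\ell\le\psi$ on $[0,1]^n$. At points
with $s\ge1$, it follows from $\ell(x)\le\ell(\e)$, $r+\ell(\e)\ge0$, and
$y_1\ge0$. So \eqref{multi} is valid, and it is feasible for \eqref{LP}. For $s<1$,
it can be written as
\begin{equation}\label{persp}
y_1\ge(1-s)\bigl(r+\ell(w)\bigr),\qquad\text{where } w=\frac{x-s\e}{1-s}.
\end{equation}

Let $w^+\in[0,1]^n$ be the positive part of $\bar w$. The chosen $\ell$ satisfies
$\ell(\bar w)=\psi(w^+)$. This is clear in case (c). In cases (a) and (b), $w^+$
has a zero coordinate, so $\e^\top w^+\le(n-1)m$, where $m=\max_qw_q^+\le1$. Thus
$\psi(w^+)=m=\ell(\bar w)$.

We now combine points with $s=0$ and $s=1$, as in disjunctive programming
\cite{Bal}. By \eqref{low}, whose proof uses only facility $1$, and since
$(\e,\f^t)\in X$ for $t\ne1$, we have
\[
(1-\bar s)\bigl(w^+,(r+\ell(\bar w))\f^1\bigr)+\sum_{t\ne1}\bar y_t\,(\e,\f^t)\in P .
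\]
The $x$-part of this point is at least $\bar x$. We may lower it to $\bar x$,
because $X$, and hence the convex set $P$, is closed under setting any $x_q$ to
zero. The resulting point of $P$ has the same shadow as $\bar z$ and satisfies
\eqref{persp} with equality. This proves optimality.

The construction used only $\bar x\in[0,1]^n$, $\bar y_t\ge0$ for $t\ne1$, and
$\bar s<1$. On the interior of this region of $\R^{h-1}$, the vector $\bar w$
varies continuously, and for $\bar s=\frac12$ it takes every value in $(-1,1)^n$.
The rule selects $0$ when $\bar w<\zero$, selects $w_q$ when $\bar w_q>0$ and all
other coordinates are negative, and allows $\ell\in L$ when $\bar w\in U_\ell$.
Hence the shadow of each face contains a nonempty open set, and every inequality
\eqref{multi} defines a facet.
\end{proof}

\end{document}
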